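# On the Worst-Case Gap between BLEU/Self-BLEU Evaluation and the Distribution-Fitting Goal in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generators are often compared by BLEU for quality and Self-BLEU for diversity. Li et al. (2020) showed that a model can be as diverse as the real distribution and still have higher BLEU, and gave numerical lower bounds on this quality discrepancy. In this paper, we determine how large it can be. For texts of length at most $L$ and at least $L^2$ references, the worst case is $1-(1+o(1))\sqrt{\ln L/(2L)}$ for every BLEU order. The best possible replacement for Self-BLEU only doubles the vanishing term. Fixing the length does not remove the problem. On long texts without repeated tokens, the best diversity metric for BLEU-4 has limiting discrepancy exactly $3/4^{4/3}\approx0.472$. For BLEU-1 with Self-BLEU, the fixed-length limit is $0.1303\ldots$.

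## 1. Introduction

An unconditional text generator is trained to reproduce a real distribution of text. It is commonly judged by two scores, one for the quality of its samples and one for their diversity. This practice is sound only if no model can clearly beat the real distribution on one score without losing on the other.

Li et al. (2020) call this property *divergence-compatibility*. They measure its failure by the *quality discrepancy* (QDisc), the largest quality gain over the real distribution that costs no diversity. For BLEU/Self-BLEU, they found gains of up to 0.024 by numerical optimization on synthetic data. On a real corpus they found gains of up to 0.211, using a model that samples from the reference set. These values are only lower bounds. They leave open how large the discrepancy can be, and how much of it a better diversity metric could remove.

We answer both questions by treating the choice of diversity metric as a minimax problem. For BLEU with its usual clipping and brevity penalty, we prove that the worst-case discrepancy tends to the whole range of the score. We find the rate and its leading constant, both for Self-BLEU and for the optimal diversity metric. The models we construct never see the reference set.

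We then examine two further repairs. Fixing the length still leaves a discrepancy of 47 BLEU-4 points, whatever diversity metric is used. Passing also to unigrams leaves 13 points, which are due to Self-BLEU alone.

## 2. Related Work

BLEU is due to Papineni et al. (2002), Self-BLEU to Zhu et al. (2018), and Distinct to Li et al. (2016). Many weaknesses of BLEU have been documented. It ignores many reorderings (Callison-Burch et al., 2006) and misses semantic deterioration (Semeniuta et al., 2018). A single repeated sentence can score well (Alihosseini et al., 2019; Caglayan et al., 2020). More recently, Franca and Tong (2026) used periodic and phrase-based samplers to defeat generative perplexity paired with unigram entropy. These works exhibit failures of particular metrics and do not bound how large a failure can be.

The closest work is Li et al. (2020). For separable metrics, they prove that compatibility requires the diversity function to be an integral of an affine image of the quality function. Their analytical treatment of BLEU covers one-token texts. Frongillo et al. (2022) characterize the proper losses that can be estimated without bias from samples. We know of no earlier nontrivial upper bound on the discrepancy of BLEU, and no published lower bound valid for every diversity metric.

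We borrow two ideas. Ruling out all objective functions by a cycle is the basic device of revealed preference theory (Afriat, 1967). Our pairing of a single precision with Distinct is the integral rule of Li et al. (2020), applied to grams.

## 3. Definition of the Worst-Case Discrepancy

### 3.1 BLEU and Self-BLEU

Fix a maximum gram order $M\ge1$. Let $c_x(\sigma)$ count the occurrences of a string $\sigma$ in a text $x$. For a list $R$ of references, put

$$m_k(x,R)=\sum_{|\sigma|=k}\min\Big(c_x(\sigma),\max_{r\in R}c_r(\sigma)\Big),\qquad p_k=\frac{m_k}{|x|-k+1},\qquad G=\prod_{k=1}^Mp_k^{1/M}.$$

Then $\mathrm{BLEU}(x,R)=\min(1,e^{1-\rho/|x|})\cdot G$, where $\rho$ is the reference length closest to $|x|$. No smoothing is applied.

Let $P$ be the real distribution, $Q$ the model, and $n$ the number of references. Define

$$U(Q;P)=\mathbb E_{x\sim Q,\;R\sim P^n}\,\mathrm{BLEU}(x,R),\qquad S(Q)=U(Q;Q).$$

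Thus $U$ is BLEU averaged over sentences, as in Zhu et al. (2018) and the synthetic experiments of Li et al. (2020). The value $S(Q)$ is the expected Self-BLEU of $n+1$ samples. The real distribution has quality $S(P)$.

### 3.2 The Minimax Problem

We consider three text spaces:

- $\mathcal X_{\le L}$, the texts of length between $M$ and $L$;
- $\mathcal X_L$, the texts of length exactly $L\ge M$;
- $\mathcal X_L^\circ$, the texts in $\mathcal X_L$ with no repeated token.

Distributions have finite support, and the vocabulary size is unrestricted.

**Definition 1.** A *diversity metric* is any real-valued function $V$ of a distribution. It may depend on $M$, $L$ and $n$. Its *worst-case discrepancy* is

$$\Delta(V)=\sup\{U(Q;P)-S(P):\ V(Q)\ge V(P)\},$$

where both $P$ and $Q$ vary. We write $\Delta_{\rm self}=\Delta(-S)$ and $\Delta_{\rm best}=\inf_V\Delta(V)$.

In other words, $\Delta(V)$ is the supremum of QDisc over real distributions. We do not require $V$ to be concave, continuous or computable.

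## 4. Analysis of BLEU/Self-BLEU Evaluation

### 4.1 The Sharp Discrepancy

Our main result is the following theorem. All proofs are in the Appendix.

**Theorem 1.** *Fix $M\ge1$. On $\mathcal X_{\le L}$, as $L\to\infty$ and uniformly over $n\ge L^2$,*

$$\Delta_{\rm self}=1-(1+o(1))\sqrt{\frac{\ln L}{2L}},\qquad \Delta_{\rm best}=1-(2+o(1))\sqrt{\frac{\ln L}{2L}}.$$

So whichever diversity metric is chosen, some real distribution has BLEU near 0 while a model of at least equal diversity has BLEU near 1.

### 4.2 The Extremal Distributions

Suppose the real distribution occasionally emits a long text from a fixed collection, and otherwise emits short texts that almost never recur. Its own BLEU is roughly the probability of a long text. Now let the model emit short excerpts of the collection. Excerpts far outnumber the long texts, so the model rarely repeats itself. Yet nearly every excerpt occurs in some reference, and the short references switch off the brevity penalty.

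The rate comes from a balance. With $B$ possible excerpts, the model has Self-BLEU about $n/B$. For the references to contain each excerpt $\lambda$ times on average, the real distribution needs BLEU about $\lambda B/(nL)$. Missed excerpts become negligible at $\lambda\approx\frac12\ln L$.

Against Self-BLEU, the larger of these two costs is paid. Against an arbitrary metric, each distribution must play both roles, so their sum is paid. This explains the factor 2. The upper bounds show that no other distribution does better, even by exploiting clipping or intermediate lengths.

## 5. Options for Reducing the Discrepancy

### 5.1 Fixing the Length

The construction above mixes lengths, which suggests evaluating at one length only. For $M\ge2$, let

$$\gamma_M=\max_{t\ge0}\,(t^{1/M}-t)=\Big(1-\frac1M\Big)M^{-1/(M-1)}.$$

Thus $\gamma_2=0.25$, $\gamma_3\approx0.385$ and $\gamma_4\approx0.472$.

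**Theorem 2.** *Let $M\ge2$.*

*(1) On both $\mathcal X_L^\circ$ and $\mathcal X_L$, we have $\liminf_{n,L\to\infty}\Delta_{\rm best}\ge\gamma_M$.*

*(2) Let $C=1$ on $\mathcal X_L^\circ$, and $C=2L/(L-M+1)$ on $\mathcal X_L$. For all $n$ and $L$,*

$$\Delta_{\rm best}\le C^{1/(M-1)}\gamma_M,\qquad \Delta_{\rm self}\le(5C/4)^{1/(M-1)}\gamma_M.$$

*In particular, $\Delta_{\rm best}\to\gamma_M$ on $\mathcal X_L^\circ$. Expected Distinct-$M$ attains this limit.*

The lower bound uses two distributions that differ only by a renaming of tokens. Against its own references, a text matches completely with probability $t$ and otherwise scores zero. Against the other distribution's references, it matches about a fraction $t$ of its $M$-grams and nearly all shorter grams. The geometric mean scores these two situations as $t$ and $t^{1/M}$.

For BLEU-4 on $\mathcal X_L^\circ$, Self-BLEU has discrepancy at most 0.509. Replacing it can therefore save less than 0.04 in the limit.

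### 5.2 Using Unigram Precision

Taking $M=1$ removes the geometric mean as well. Let $\lambda_*\approx1.537$ be the unique positive solution of $\lambda^2=(1+\lambda)\ln(1+\lambda)$, and set

$$c_*=\frac{\lambda_*e^{-\lambda_*}}{1+\lambda_*}=0.1303\ldots$$

**Theorem 3.** *Let $M=1$, on $\mathcal X_L$ or $\mathcal X_L^\circ$ with any $L\ge1$.*

*(1) We have $\Delta_{\rm best}=0$ and $\Delta_{\rm self}\le c_*+1/n$. Moreover, $\Delta_{\rm self}\to c_*$ as $n\to\infty$.*

*(2) Let $L=1$ and $n\ge2$. For every $P$, a Pareto-optimum of $(U(\cdot\,;P),-S)$ gives probability above $2/(n+1)$ to at most one token.*

The extremal model in (1) outputs one fixed text about 61% of the time. Self-BLEU nevertheless rates it as no less diverse than an almost uniform real distribution.

Conclusion (2) concerns the one-token setting of Li et al. (2020). It shows that the real distribution is dominated as soon as two tokens have probability above $2/(n+1)$.

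## 6. Numerical Examples

The constructions are effective at practical sizes. Table 1 evaluates the formulas in Appendices C.1 and D.1 at $M=4$, $n=50{,}000$ and $L=50$. These are the gram order, reference count and maximum length at which Li et al. (2020) reported 0.211 on their corpus.

**Table 1.** Explicit constructed examples.

| Construction | Real BLEU and Self-BLEU | Model Self-BLEU | Model BLEU | QDisc |
|---|---|---|---|---|
| Excerpts ($J=4000$, $\theta=1/4$) | 0.250 | 0.234 | 0.956 | $>0.70$ |
| Fixed length ($q=23$) | 0.164 | 0.164 | $>0.57$ | $>0.40$ |

The second example is symmetric in its two distributions. Hence every diversity metric has worst-case discrepancy above 0.40 at these sizes.

## 7. Discussion

Our results concern the worst case. They show what the metrics can guarantee without assumptions on the data, and they do not estimate the discrepancy of a natural corpus. They also do not cover smoothed BLEU, or BLEU computed from counts pooled over all candidates.

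The upper bounds for Self-BLEU assume that both scores use $n$ references. The lower bounds on $\Delta_{\rm best}$ apply to expected Self-BLEU with any sample size.

At fixed length and $M\ge2$, two constants are bracketed but not determined. These are $\Delta_{\rm self}$, and $\Delta_{\rm best}$ when tokens may repeat. For BLEU-4, both lie asymptotically between 0.472 and 0.642.

## 8. Conclusion

The quality discrepancy of BLEU/Self-BLEU can fill almost the whole range of BLEU, and we have found the exact rate at which it does so. Changing the diversity metric affects only the constant in the vanishing term. A small worst-case discrepancy therefore requires changing the quality metric, in both its treatment of length and its geometric mean.

# Appendix

## A. Preliminaries

For $u\in[0,1]$, put $f(u)=1-(1-u)^n$ and $\varphi(u)=\int_0^uf$. Then $f$ is increasing and concave, and $\varphi$ is convex. Using also $(1-u)^n\le1/(1+nu)$, we get

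$$\frac{nu}{1+nu}\le f(u)\le nu,\qquad \varphi(u)\ge\frac{uf(u)}2,\qquad \varphi(u)\ge u-\frac1n.\tag{1}$$

If $N\sim\mathrm{Bin}(n+1,u)$, then $\mathbb E(N-1)_+=(n+1)\varphi(u)$.

A *feature* is a pair $g=(\sigma,j)$ with $|\sigma|=M$ and $j\ge1$. Write $g\in x$ if $c_x(\sigma)\ge j$. A text has exactly $\ell(x)=|x|-M+1$ features, and $m_M(x,R)$ counts those that belong to some reference. Put $\ell=L-M+1$, and define

$$P_g=\Pr_{x\sim P}(g\in x),\qquad w_Q(g)=\mathbb E_{x\sim Q}\frac{\mathbf 1\{g\in x\}}{\ell(x)},\qquad A(Q;P)=\sum_gw_Q(g)f(P_g).$$

Then $w_Q$ is a probability distribution on features, and $A(Q;P)=\mathbb E\,p_M$. Since $\mathrm{BLEU}\le p_M^{1/M}$, Jensen's inequality gives

$$U(Q;P)\le A(Q;P)^{1/M}.\tag{2}$$

## B. Lemmas

### B.1 Lemma 1

**Lemma 1.** *If distributions $P_i$, $i\in\mathbb Z_r$, satisfy $U(P_{i+1};P_i)-S(P_i)\ge\delta$ for all $i$, then $\Delta_{\rm best}\ge\delta$.*

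*Proof.* No function decreases strictly around a cycle. So every $V$ has $V(P_{i+1})\ge V(P_i)$ for some $i$. ∎

### B.2 Lemma 2

Because of clipping, a text can have $p_M=1$ and $p_1$ near zero. The next lemma limits this effect over a whole sample.

**Lemma 2.** *Given texts $x_1,\dots,x_r$, let $R_i$ list all but the $i$-th, and let $N_g$ count those containing $g$. Then*

$$\sum_i\min_{k\le M}m_k(x_i,R_i)\ge\sum_g(N_g-1)_+.$$

*Proof.* Assume $r\ge2$, since otherwise the right side is zero. For $1\le|\sigma|\le M$, let $d_i(\sigma)$ count the occurrences of $\sigma$ in $x_i$ that start in the first $\ell(x_i)$ positions. Let $e_i(\sigma)=\max_{j\ne i}d_j(\sigma)$. For $|\sigma|<M$ we have $d_i(\sigma)=\sum_ad_i(\sigma a)$, where $a$ ranges over tokens.

Working from longer strings to shorter ones, define

$$\tilde F_i(\sigma)=\begin{cases}d_i(\sigma),&|\sigma|=M,\\ \sum_aF_i(\sigma a),&|\sigma|<M,\end{cases}\qquad F_i(\sigma)=\min\big(\tilde F_i(\sigma),e_i(\sigma)\big).$$

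By induction $\tilde F_i\le d_i$, so $F_i\le\min(d_i,e_i)$. Hence, for each $k\le M$,

$$m_k(x_i,R_i)\ge\sum_{|\sigma|=k}F_i(\sigma)\ge\sum_{|\sigma|=1}F_i(\sigma).\tag{3}$$

Let $T(\sigma)$ be the sum of $\sum_id_i(\tau)-\max_id_i(\tau)$ over all $M$-grams $\tau$ with prefix $\sigma$. We claim that

$$\sum_{i\ne h}F_i(\sigma)\ge T(\sigma)\quad\text{for every index }h.$$

We use downward induction on $|\sigma|$. The same inequality with $\tilde F$ in place of $F$ is immediate for $|\sigma|=M$. For shorter $\sigma$, it follows by summing the induction hypothesis over the strings $\sigma a$.

Now let $t$ maximize $d_i(\sigma)$. For $i\ne t$ we have $e_i\ge d_i\ge\tilde F_i$, so $F_i=\tilde F_i$. This proves the claim when $h=t$ or $F_t=\tilde F_t$. In the remaining case, $F_t=e_t\ge d_h\ge F_h$. Therefore

$$\sum_{i\ne h}F_i\ge\sum_{i\ne t}F_i=\sum_{i\ne t}\tilde F_i\ge T(\sigma).$$

Finally, $\sum_{|\sigma|=1}T(\sigma)=\sum_g(N_g-1)_+$. Summing (3) over $i$ and applying the claim completes the proof. ∎

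### B.3 Lemma 3

**Lemma 3.** *For a class $\mathcal C$ of texts, let $\pi_g(y)=\Pr_{x\sim P}(x\in\mathcal C,\ g\in x,\ 1/|x|>y)$. Then*

$$\mathbb E_{x\sim P,\,R\sim P^n}\big[G(x,R)\mathbf 1\{x\in\mathcal C\}\big]\ge\sum_g\int_0^\infty\varphi(\pi_g(y))\,dy.$$

*Proof.* Draw $n+1$ independent texts from $P$, and let $R_i$ list all but the $i$-th. Let $I(y)=\{i:x_i\in\mathcal C,\ 1/|x_i|>y\}$. Since $G(x,R)\ge\min_km_k(x,R)/|x|$,

$$\sum_{i:\,x_i\in\mathcal C}G(x_i,R_i)\ge\int_0^\infty\sum_{i\in I(y)}\min_km_k(x_i,R_i)\,dy.$$

Removing references cannot increase $m_k$, so we may apply Lemma 2 to the texts indexed by $I(y)$. The number of these containing $g$ is $\mathrm{Bin}(n+1,\pi_g(y))$. Take expectations and divide by $n+1$. ∎

### B.4 Lemma 4

Fix $\eta\in(0,1/4)$ and put $K=\lceil8M^2/\eta^2\rceil$. Call $x$ *short* if $\ell(x)\le K$, and *long* otherwise. Let $S_{\rm sh}(P)$ and $S_{\rm lo}(P)$ denote the left side of Lemma 3 for these two classes. Define

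$$B(P)=\min\{|H|:w_P(H)\ge1-\eta\},\qquad b(P)=K+B(P)/n,$$

where $H$ ranges over sets of features.

**Lemma 4.** *Every $P$ on $\mathcal X_{\le L}$ satisfies the following.*

*(1) Either $S_{\rm sh}(P)\ge(1-2\eta)^2/b(P)$ or $S_{\rm lo}(P)\ge4/b(P)$.*

*(2) If $\lambda\ge1$ and $H=\{g:P_g\ge\lambda/n\}$, then $S_{\rm lo}(P)\ge\big((\lambda-1)|H|/n-K\big)/L$.*

*Proof.* (1) Take $H$ attaining $B=B(P)$. Split $w_P(H)=\alpha+\beta$ into the contributions of short and long texts. Then $\alpha\ge1-2\eta$ or $\beta\ge\eta$.

*Case $\alpha\ge1-2\eta$.* If $x$ shares an $M$-gram with some reference, then $m_k\ge M-k+1$ for each $k$. Thus

$$p_k\ge\frac{1+M-k}{\ell(x)+M-k}\ge\frac1{\ell(x)}.$$

It follows that

$$\mathbb E_R\,G(x,R)\ge\frac{\max_{g\in x}f(P_g)}{\ell(x)}\ge\frac1{\ell(x)^2}\sum_{g\in x}f(P_g).$$

Let $a_g$, $u_g$ and $r_g$ be the expectations of $\mathbf 1\{x\text{ short},\,g\in x\}\,\ell(x)^{-j}$ for $j=0,1,2$, respectively. Then $P_g\ge a_g$ and $\sum_ga_g\le K$. Cauchy–Schwarz gives $a_gr_g\ge u_g^2$. By (1) and a second use of Cauchy–Schwarz,

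$$S_{\rm sh}\ge\sum_{g\in H}r_gf(a_g)\ge\sum_{g\in H}\frac{nu_g^2}{1+na_g}\ge\frac{n\alpha^2}{B+nK}=\frac{\alpha^2}{b(P)}.$$

*Case $\beta\ge\eta$.* Apply Lemma 3 to the long texts. Here $\pi_g(y)=0$ for $y\ge1/K$. Put $z=\sum_{g\in H}\int\pi_g$. Since $\ell(x)\le|x|\le M\ell(x)$, we have $\eta/M\le z\le1$. By (1) and Cauchy–Schwarz,

$$S_{\rm lo}\ge\frac n2\sum_{g\in H}\int_0^{1/K}\frac{\pi_g^2}{1+n\pi_g}\,dy\ge\frac{nz^2}{2(B/K+nz)}\ge\frac{Kz^2}{2b(P)}\ge\frac4{b(P)}.$$

(2) For the long class and $y<1/L$, we have $\pi_g(y)=P_g-a_g$. Lemma 3 and (1) give $S_{\rm lo}\ge L^{-1}\sum_{g\in H}(P_g-a_g-1/n)$. Now use $P_g\ge\lambda/n$ and $\sum_ga_g\le K$. ∎

## C. Proof of Theorem 1

Write $\varepsilon=\sqrt{\ln L/(2L)}$ and fix $\eta\in(0,1/4)$. All error terms are uniform in $P$, $Q$ and $n\ge L^2$.

### C.1 Lower Bounds

Let $J=\lceil n/(\ell\varepsilon)\rceil$, so that $n/J=(1+o(1))L\varepsilon$. A *collection* consists of $J$ texts of length $L$ whose $JL$ tokens are all distinct. Let $\Lambda$ be uniform on these texts. Let $E$ be uniform on their $J\ell$ grams of order $M$, each regarded as a text and called an *excerpt*.

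Put $\theta=(1+\eta)\varepsilon$ and $\theta'=\eta\varepsilon$. From $1-f(u)\le e^{-nu}$ we get

$$1-f(\theta/J)\le L^{-(1+\eta)/2+o(1)}=o(\varepsilon),\qquad 1-f(\theta'/J)=o(1).\tag{4}$$

Within each distribution below, distinct texts share no $M$-gram. Against references from its own distribution, a text therefore scores 1 if it is among them and 0 otherwise. Also, an excerpt scores 1 whenever the references include its source text and some text of length $M$.

**Self-BLEU.** Let $Z$ be uniform on $nL$ texts of length $M$, all of whose tokens are new and distinct. Take $P=\theta\Lambda+(1-\theta)Z$ and $Q=E$. Then

$$S(P)=\theta f(\theta/J)+(1-\theta)f\Big(\frac{1-\theta}{nL}\Big)=(1+\eta+o(1))\varepsilon,$$

$$S(Q)=f\Big(\frac1{J\ell}\Big)\le\varepsilon,\qquad U(Q;P)\ge f(\theta/J)-\theta^n=1-o(\varepsilon).$$

Thus $S(Q)<S(P)$ for large $L$, and $\Delta_{\rm self}\ge1-(1+\eta+o(1))\varepsilon$.

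**Arbitrary diversity.** Take three collections with disjoint tokens, indexed by $\mathbb Z_3$. Set

$$P_i=(1-\theta-\theta')E_i+\theta\Lambda_{i+1}+\theta'\Lambda_{i+2}.$$

Then $S(P_i)\le\varepsilon+\theta+\theta'=(2+2\eta)\varepsilon$. Counting only the components $E_{i+1}$ and $\Lambda_{i+2}$ of $P_{i+1}$, and using (4), we obtain

$$U(P_{i+1};P_i)\ge(1-\theta-\theta')\big(f(\theta/J)-(\theta+\theta')^n\big)+\theta f(\theta'/J)=1-\eta\varepsilon-o(\varepsilon).$$

Lemma 1 gives $\Delta_{\rm best}\ge1-(2+3\eta+o(1))\varepsilon$.

### C.2 Upper Bounds

The brevity penalty equals 1 if some reference has the candidate's length. Suppose the candidate and references come from one distribution, with length probabilities $s_j$. No such reference exists with probability $\sum_js_j(1-s_j)^n\le L/n\le1/L$. Hence every distribution satisfies

$$S\ge S_{\rm sh}+S_{\rm lo}-1/L.\tag{5}$$

Pairs with $U(Q;P)<1-3\varepsilon$ already satisfy both upper bounds. So assume $U(Q;P)\ge1-3\varepsilon$. The gain is at most $1-S(P)$, and it remains to bound $S(P)$ from below.

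Put $\lambda=(\frac12-\eta)\ln L$ and $H=\{g:P_g\ge\lambda/n\}$. By (2),

$$w_Q(H^c)(1-\lambda/n)^n\le1-A(Q;P)\le1-(1-3\varepsilon)^M\le3M\varepsilon.$$

Since $\lambda^2/n\to0$, we have $(1-\lambda/n)^n\ge\frac12L^{-1/2+\eta}$ for large $L$. Therefore $w_Q(H^c)=o(1)$, and so $|H|\ge B(Q)$ for large $L$.

Write $\kappa=(\lambda-1)/L=(1-2\eta+o(1))\varepsilon^2$. Lemma 4(2) yields

$$S_{\rm lo}(P)\ge\kappa\,b(Q)-\lambda K/L=\kappa\,b(Q)-o(\varepsilon).\tag{6}$$

**Self-BLEU.** Suppose $S(Q)\le S(P)$. Apply Lemma 4(1) and (5) to $Q$, and apply (5) and (6) to $P$. This gives

$$S(P)\ge\max\Big\{\frac{(1-2\eta)^2}{b(Q)},\ \kappa\,b(Q)\Big\}-o(\varepsilon)\ge(1-2\eta)\sqrt\kappa-o(\varepsilon).$$

**The best diversity.** Choose $V=B$ and suppose $B(Q)\ge B(P)$. With $b=b(P)$, inequality (6) gives $S_{\rm lo}(P)\ge\kappa b-o(\varepsilon)$. Now apply Lemma 4(1) and (5) to $P$. Its two alternatives give, respectively,

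$$S(P)\ge\frac{(1-2\eta)^2}b+\kappa b-o(\varepsilon)\qquad\text{and}\qquad S(P)\ge\max\Big\{\frac4b,\ \kappa b\Big\}-o(\varepsilon).$$

In either case $S(P)\ge2(1-2\eta)\sqrt\kappa-o(\varepsilon)$.

We have shown that

$$\Delta_{\rm self}\le1-\big((1-2\eta)^{3/2}-o(1)\big)\varepsilon,\qquad \Delta_{\rm best}\le1-\big(2(1-2\eta)^{3/2}-o(1)\big)\varepsilon.$$

Since $\eta$ is arbitrary, these match the bounds of C.1. ∎

## D. Proof of Theorem 2

At fixed length the brevity penalty is 1, and $A(Q;P)=\ell^{-1}\sum_gQ_gf(P_g)$.

### D.1 Conclusion 1

Let $q\ge2$. Consider texts $((1,a_1),\dots,(L,a_L))$ with $a_i\in\mathbb Z_q$. Each token records its position, so these texts lie in $\mathcal X_L^\circ$. For $s\in\{0,1\}$, let $P^{(s)}$ be uniform on the $q^M$ texts satisfying

$$a_{i+M}=a_i+s\qquad(1\le i\le L-M).$$

The renaming $(i,a)\mapsto(i,\lfloor i/M\rfloor-a)$ exchanges $P^{(0)}$ and $P^{(1)}$. So $U(P^{(1)};P^{(0)})=U(P^{(0)};P^{(1)})$. Within either support, any one $M$-gram determines the text. Hence

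$$S(P^{(0)})=S(P^{(1)})=t,\qquad t:=f(q^{-M}).$$

Fix $x$ in the support of $P^{(1)}$, and draw the references from $P^{(0)}$. For $k\le M$, each $k$-gram of $x$ occurs in a given reference with probability $q^{-k}$. Thus $\mathbb E\,p_k=f(q^{-k})$.

Let $y_j$ be the text in the support of $P^{(0)}$ that contains the $j$-th $M$-gram of $x$. It is described by one value for each residue class of positions modulo $M$. Passing from $y_j$ to $y_{j+1}$ adds 1 to the value on the class of $j$ and leaves the others unchanged. Therefore $y_j=y_{j'}$ exactly when $Mq$ divides $j-j'$.

So $p_M$ is a weighted average of indicators $\mathbf 1\{y\in R\}$ over distinct texts $y$, with weights at most $\omega=\lceil\ell/(Mq)\rceil/\ell$. Each indicator has mean $t$. Their covariances are nonpositive, because $(1-2u)^n\le(1-u)^{2n}$ for $u=q^{-M}$. Hence

$$\mathbb E\,p_M^2\le t^2+\omega t(1-t).$$

Hölder's inequality gives $\mathbb E\,p_M^{1/M}\ge(\mathbb E\,p_M)^{2-1/M}/(\mathbb E\,p_M^2)^{1-1/M}$. Also $G\ge p_M^{1/M}-\sum_{k<M}(1-p_k)$. Combining these bounds,

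$$U(P^{(1)};P^{(0)})\ge t^{1/M}\Big(1+\frac{\omega(1-t)}t\Big)^{-(1-1/M)}-\sum_{k=1}^{M-1}e^{-n/q^k}.\tag{7}$$

Let $t_*=M^{-M/(M-1)}$, which maximizes $t^{1/M}-t$. Choose $q=\lceil(n/|\ln(1-t_*)|)^{1/M}\rceil$. As $n,L\to\infty$, we have $t\to t_*$ and $\omega\to0$, and the sum in (7) vanishes. Lemma 1, applied to this cycle of length two, gives the conclusion.

### D.2 Conclusion 2

We first show that every $P$ satisfies

$$A(P;P)\le C\,S(P).\tag{8}$$

On $\mathcal X_L^\circ$ there is no clipping. Suppose $j\ge1$ of the $M$-grams of $x$ are matched. Then their $j$ prefixes of length $k$ are matched, and so are $M-k$ further $k$-grams inside the last of them. Thus $p_k\ge(j+M-k)/(\ell+M-k)\ge p_M$. This gives $G\ge p_M$, which proves (8) with $C=1$.

On $\mathcal X_L$, Lemma 3 and (1) give

$$S(P)\ge\frac1L\sum_g\varphi(P_g)\ge\frac{\ell}{2L}A(P;P),$$

which is (8) with $C=2L/\ell$.

**The best diversity.** Take $D(Q)=1-\ell^{-1}\sum_g\varphi(Q_g)$. This is the expected number of distinct features in $n+1$ samples, divided by $(n+1)\ell$. On $\mathcal X_L^\circ$ it is expected Distinct-$M$. Convexity gives $\varphi(Q_g)-\varphi(P_g)\ge f(P_g)(Q_g-P_g)$, so

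$$A(Q;P)-A(P;P)\le D(P)-D(Q).\tag{9}$$

If $D(Q)\ge D(P)$, then (2), (8) and (9) give $U(Q;P)\le(C\,S(P))^{1/M}$.

**Self-BLEU.** For all $u,v\in[0,1]$,

$$v\,(f(u)-f(v))\le uf(u)/4.$$

This is clear if $v\ge u$. If $v<u$, it follows from $f(v)\ge(v/u)f(u)$. Taking $u=P_g$ and $v=Q_g$ and summing over features gives

$$A(Q;P)\le A(Q;Q)+A(P;P)/4.$$

If $S(Q)\le S(P)$, then (2) and (8) give $U(Q;P)\le(\frac54C\,S(P))^{1/M}$.

Both bounds now follow from the identity $\max_{s\ge0}\big((cs)^{1/M}-s\big)=c^{1/(M-1)}\gamma_M$. ∎

## E. Proof of Theorem 3

### E.1 Conclusion 1

Here $U=A$, so (9) gives $\Delta_{\rm best}=0$.

**Upper bound.** On $0<\mu<\lambda$, consider

$$h(\mu,\lambda)=\frac\mu\lambda\big(e^{-\mu}-e^{-\lambda}\big).$$

Since $0<h\le\min(\mu,\lambda-\mu,1/\lambda)$, its supremum is attained in the interior. The stationarity conditions are

$$(1-\mu)e^{-\mu}=e^{-\lambda},\qquad e^{-\mu}=(1+\lambda)e^{-\lambda}.\tag{10}$$

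They give $\mu=\lambda/(1+\lambda)$ and $\lambda^2/(1+\lambda)-\ln(1+\lambda)=0$. The last expression vanishes at 0, tends to infinity, and has derivative $(\lambda^2+\lambda-1)/(1+\lambda)^2$. It therefore has exactly one positive zero, $\lambda_*$. Substitution gives $\max h=c_*$.

Next, $(1-u)^n\ge e^{-nu}(1-u^2)^n\ge e^{-nu}(1-nu^2)$. Hence

$$0\le e^{-nu}-(1-u)^n\le nu^2e^{-nu}\le1/n.$$

For $0<v<u\le1$, it follows that

$$v\,(f(u)-f(v))\le u\,h(nv,nu)+v/n\le(c_*+1/n)\,u.$$

The outer inequality is trivial for all other $u,v\in[0,1]$. Summing over features and using $\sum_gP_g=L$ gives $U(Q;P)-S(Q)\le c_*+1/n$. When $S(Q)\le S(P)$, the gain $U(Q;P)-S(P)$ is no larger.

**Lower bound.** Take texts $x_0,\dots,x_N$ of length $L$ with all tokens distinct, where $N=\lceil n/\lambda_*\rceil$. Let $W$ be uniform on $x_1,\dots,x_N$. For fixed $\theta\in(0,1)$, put

$$P=(1-n^{-1/2})W+n^{-1/2}\delta_{x_0},\qquad Q=\theta W+(1-\theta)\delta_{x_0}.$$

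As $n\to\infty$,

$$1-S(P)\to e^{-\lambda_*},\qquad 1-S(Q)\to\theta e^{-\theta\lambda_*},\qquad 1-U(Q;P)\to\theta e^{-\lambda_*}.$$

By (10), the first two limits agree at $\theta_*=1/(1+\lambda_*)$. Since $\theta_*\lambda_*<1$, the second limit is strictly increasing in $\theta$ near $\theta_*$. So for $\theta$ slightly above $\theta_*$, we have $S(Q)<S(P)$ for all large $n$. The gain tends to $(1-\theta)e^{-\lambda_*}$, which approaches $c_*$ as $\theta\downarrow\theta_*$.

### E.2 Conclusion 2

For $L=1$, we have $U(Q;P)=\sum_iQ_if(P_i)$ and $1-S(Q)=\sum_i\psi(Q_i)$, where $\psi(u)=u(1-u)^n$. Its second derivative is

$$\psi''(u)=n(1-u)^{n-2}\big((n+1)u-2\big).$$

So $\psi$ is strictly convex on $[a,1]$, where $a=2/(n+1)$.

Suppose two tokens have $Q_i,Q_j>a$, labelled so that $P_i\ge P_j$. Replace $(Q_i,Q_j)$ by $(Q_i+Q_j-a,\ a)$. Quality does not decrease, and strict convexity shows that $S$ strictly decreases. Hence $Q$ is not a Pareto-optimum. ∎
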